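\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Moving Goals under Present Bias:\\A Two-Sided Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward for a long task is usually tied to one goal and one deadline. We ask what a naive present-biased agent does when the goal recedes along a timetable announced in advance. We work in the discrete-time model of Akagi, Marumo, and Kurashima, and allow any menu of dated goals with rewards up to a fixed budget, of which the agent may redeem one.

For the effort cost $\Delta^\alpha$ with $\alpha>1$, the maximum progress in $T$ days is linear in $T$ if and only if the present-bias parameter $\beta$ lies in an explicit interval. For $\alpha=2$, this interval is $[(\sqrt{13}-1)/6,\,(\sqrt5-1)/2]$. Both weaker and stronger bias reduce the maximum to order $T^{1-1/\alpha}$, and we determine it up to an additive constant for every $\beta\in(0,1)$. If the agent must end up with the largest reward on the menu, the order of growth is unchanged inside and above the interval. Below the interval, it drops to $T^\eta$ for an exponent $\eta$ that we identify. We also characterize linear growth for general strictly convex costs under mild regularity conditions.
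\end{abstract}

\section{Introduction}

Some goals move. A backlog grows while it is being cleared, and a late submission may have to cover more material than a punctual one. A person can work on such a task every day and believe, every day, that it will be finished tomorrow.

Present bias can produce this behavior even when the motion of the goal is known in advance. Suppose that $\Delta$ units of work in a day cost $\Delta^2$, and that the agent multiplies today's cost by $1/\beta=2$. A reward of $9$ is paid on the first day $t\le100$ on which total progress reaches $t+1$. On the first day, finishing at once has perceived cost $8$. Doing one unit today and two tomorrow has perceived cost $6$, and every later finish costs at least $6.4$. The agent does one unit and faces the same choice the next morning. It collects the reward on day $100$, with progress $101$. No fixed goal with this reward yields more than $30$.

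The example depends on the strength of the bias. An agent with $\beta=0.9$ finishes on the first day, and an agent with $\beta=0.3$ gives up on the third. Could a better timetable keep these agents working too? More generally, which agents can be led on by a moving goal, and how far?

We answer these questions in the model of Akagi, Marumo, and Kurashima~\cite{amk}, which we call the AMK model. Its agent is naive, with quasi-hyperbolic preferences and no long-run discounting. We let a designer announce any finite menu of offers, each consisting of a date, a goal, and a reward of at most $R$. The agent may redeem one offer. Ties are resolved in the designer's favor, so our upper bounds hold for every tie-breaking rule. We study three problems.

The first is to decide when progress can grow linearly in the period $T$. For a smooth strictly convex cost whose marginal cost ranges from zero to infinity, we reduce this to a comparison of three plans: finishing today, tomorrow, and the day after. For the power cost $\Delta^\alpha$, linear growth is possible exactly when $\beta$ lies in an interval $[\beta_-,\beta_+]$. The lower endpoint is the unexpected one. With a fixed goal, it is the strongly biased agents who can be exploited~\cite{amk}. With a menu, their total effort cost stays bounded as $T$ grows, while that of moderately biased agents need not.

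The second problem is to find the best menu for the power cost. We determine the maximum progress up to an additive constant for every $\beta\in(0,1)$. To that accuracy, it suffices to move the goal and the reward along straight lines. We also give one goal line that produces linear progress for all $\beta\in[\beta_-,\beta_+]$ at once.

The third problem, again for the power cost, adds the requirement that the agent finally receive the largest reward on the menu. This costs only an additive constant when $\beta>\beta_-$. When $\beta<\beta_-$, the optimal progress has order $T^\eta$. The exponent $\eta$ lies strictly between the exponent for a fixed goal that is actually reached and the exponent for unrestricted menus.

\section{Related Work}

Quasi-hyperbolic discounting~\cite{laibson} is the standard description of present bias. Akerlof~\cite{akerlof} observed that an agent who always intends to act tomorrow can accumulate large losses. Kleinberg and Oren~\cite{ko} placed this observation in a graph model, where the agent's cost can be exponentially larger than the optimum. Gravin et al.~\cite{gravin} studied worst-case graphs under variable bias. In these constructions the edge costs are chosen freely. In our problem the costs are given by one convex function, the agent chooses its own pace, and only goals and rewards can be designed.

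The closest work is~\cite{amk}. For the power cost and a fixed goal, it derives the agent's trajectory, a threshold $\beta_0$ for task abandonment, and optimal goals and sequential reward schedules. All of these interventions yield progress $O(T^{1-1/\alpha})$. That paper leaves simultaneously presented rewards for future work. Later papers treat continuous time and other discount functions~\cite{akk,six}, and $\beta$--$\delta$ discounting~\cite{delta}. To our knowledge, they too attach one goal and one deadline to each reward.

In economics, O'Donoghue and Rabin studied rewards that depend on the completion date~\cite{or99} and projects that are begun but never finished~\cite{or08}. Attracting a naive agent with an option that it will not take is a familiar device in contract theory~\cite{es,efs,gz}, and our menus use it. What we add is the exact limit of this device when offers refer only to the date and to accumulated progress. One of our bounds sums incentive constraints around a cycle, as in Rochet~\cite{rochet}, and then applies a case of Lorentz's rearrangement inequality~\cite{lorentz}.

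\section{Proposed Model}

\subsection{Formulation}

Fix a period $T\ge2$, a budget $R>0$, and a present-bias parameter $\beta\in(0,1)$. Progress starts at $x_0=0$. On day $t$ it increases by $\Delta_t=x_t-x_{t-1}\ge0$ at cost $c(\Delta_t)$. Throughout, $c$ is continuously differentiable and strictly convex on $[0,\infty)$, with $c(0)=c'(0)=0$ and $c'(\Delta)\to\infty$ as $\Delta\to\infty$. The \emph{power cost} is $c(\Delta)=\Delta^\alpha$ with $\alpha>1$.

An \emph{offer} is a triple $(s,\theta,r)\in\{1,\dots,T\}\times[0,\infty)\times[0,R]$. It can be redeemed on day $s$ if $x_s\ge\theta$; the agent then receives $r$ and the task ends. A \emph{menu} is a finite set of offers announced before the first day. Every menu implicitly contains the \emph{null offer} $(T,0,0)$, which represents giving up.

The perceived cost of covering a distance $d\in\mathbb R$ using today and $n$ further days is
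\[
\Phi_n(d):=\min\Bigl\{\frac{c(a_0)}\beta+\sum_{i=1}^n c(a_i)\ :\ a_i\ge0,\ \sum_{i=0}^n a_i\ge d\Bigr\}.
\]
On day $t$, the agent chooses an offer with $s\ge t$ that maximizes the \emph{value}
\[
r-\Phi_{s-t}(\theta-x_{t-1}),
\]
and takes the first step of the corresponding plan. If $s=t$, it redeems the offer. Otherwise it chooses again on the next day. As in~\cite{amk}, the reward always counts as a future payoff. The menu with the single offer $(T,\theta,R)$ gives the AMK model.

A \emph{run} is any sequence of choices that obeys this rule. We write $\tau\le T$ for its last day, and $X_T$ for the supremum of $x_\tau$ over all menus and runs. Asymptotic statements about progress refer to $T\to\infty$ with $c$, $\beta$, and $R$ fixed.

\subsection{Analysis of runs}

For $b\ge0$, define $v(b)$ by $c'(v(b))=c'(b)/\beta$. This function is continuous and increasing, and $v(b)>b$ for $b>0$. The first lemma shows that an agent who does $b$ today plans to do $v(b)$ on each later day. Let $c^*(p):=\max_{a\ge0}\{pa-c(a)\}$.

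\begin{lemma}\label{lem:plan}
The following hold for every integer $n\ge0$.
\begin{enumerate}
\item[(a)] Each $d\ge0$ equals $b+nv(b)$ for exactly one $b\ge0$. The unique optimal plan for $\Phi_n(d)$ is $(b,v(b),\dots,v(b))$.
\item[(b)] We have
\begin{equation}\label{eq:dual}
\Phi_n(d)=\max_{p\ge0}\bigl\{pd-c^*(\beta p)/\beta-nc^*(p)\bigr\},
\end{equation}
so $\Phi_n(d)$ is jointly convex in $(n,d)$. For $d=b+nv(b)$, the only maximizer is $p=c'(v(b))$.
\item[(c)] The function $\Phi_n$ is nondecreasing, and $\Phi_{n+1}(d+a)\le\Phi_n(d)+c(a)$ for $a\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $b\mapsto b+nv(b)$ is an increasing bijection of $[0,\infty)$. For any feasible plan and any $p\ge0$,
\[
c(a_0)/\beta\ge pa_0-c^*(\beta p)/\beta,\qquad c(a_i)\ge pa_i-c^*(p)\quad(i\ge1),
\]
with equality exactly when $c'(a_0)=\beta p$ and $c'(a_i)=p$. Summing shows that the cost of the plan is at least the expression maximized in~\eqref{eq:dual}. The plan in (a) attains this bound at $p=c'(v(b))$, and the equality conditions give both uniqueness claims. For $d<0$, both sides of~\eqref{eq:dual} vanish. In (c), monotonicity is immediate, and the inequality follows by appending a step of size $a$.
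\end{proof}

Suppose that a goal recedes by $b$ per day and is at distance $v=v(b)$ today. Meeting it $j$ days from now has perceived cost $\Phi_j(jb+v)$, which is convex in $j$. Its first two increments are
\[
\ell(b):=\Phi_1(b+v)-\Phi_0(v),\qquad h(b):=\Phi_2(2b+v)-\Phi_1(b+v).
\]
Both functions are continuous and vanish at $0$.

\begin{lemma}\label{lem:gap}
For $b>0$ and $v=v(b)$, we have $\ell(b)<c(v)-(v-b)c'(v)<h(b)$.
\end{lemma}

\begin{proof}
Taking $p=c'(v)$ in~\eqref{eq:dual} bounds $\Phi_j(jb+v)$ from below by an affine function of $j$. Its slope is $pb-c^*(p)=c(v)-(v-b)c'(v)$. By Lemma~\ref{lem:plan}, the bound is tight exactly when $jb+v=b+jv$, that is, when $j=1$.
\end{proof}

The next lemma generalizes the example in the introduction.

\begin{lemma}\label{lem:linear}
Let $b>0$, $v=v(b)$, and $\sigma\in[\ell(b),h(b)]$. Let $r_2,\dots,r_T\in[\Phi_1(b+v),R]$ be an arithmetic progression with difference $\sigma$. Then the menu
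\[
\bigl\{(s,\ (s-1)b+v,\ r_s)\ :\ 2\le s\le T\bigr\}
\]
has a run with $x_t=tb$ for all $t<T$.
\end{lemma}

\begin{proof}
Suppose that $t<T$ and $x_{t-1}=(t-1)b$. The offer due on day $t+j$ has value
\[
r_{t+1}+(j-1)\sigma-\Phi_j(jb+v).
\]
This expression is concave in $j\ge0$, and its first two increments are $\sigma-\ell(b)\ge0$ and $\sigma-h(b)\le0$. It is therefore maximized at $j=1$, where it is nonnegative. By Lemma~\ref{lem:plan}(a), the resulting step is $b$.
\end{proof}

All our upper bounds come from the following converse. It shows that $\ell$ and $h$ constrain every run of every menu, however far ahead the agent plans and however irregularly it works. Let $\bar b>0$ be the solution of $c(b)/\beta+c(v(b))=R$.

\begin{lemma}\label{lem:account}
Consider a run of a menu whose largest reward is $r^*$, and let $U_t$ be the value of the offer chosen on day $t$. Then $c(\Delta_\tau)\le\beta R$, and for $1\le m<\tau$,
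\[
\Delta_m\le\bar b,\qquad \sum_{t=1}^m\ell(\Delta_t)\le R,\qquad \sum_{t=1}^m h(\Delta_t)\ge U_m-r^*\ge-R.
\]
\end{lemma}

\begin{proof}
The null offer gives $0\le U_t\le r^*\le R$, and hence $c(\Delta_\tau)\le\beta R$.

For $t<\tau$, let the chosen offer have reward $\hat r_t$ and be due on day $t+n_t$, where $n_t\ge1$. Put $v_t:=v(\Delta_t)$ and $D_t:=\Delta_t+v_t$. By Lemma~\ref{lem:plan}(a), the positive part of the distance to this offer is $\Delta_t+n_tv_t$, and
\begin{equation}\label{eq:value}
U_t=\hat r_t-\Phi_1(D_t)-(n_t-1)c(v_t).
\end{equation}
In particular $\Phi_1(D_t)\le R$, so $\Delta_t\le\bar b$.

The same offer is available one day later, at distance at most $n_tv_t$. Lemma~\ref{lem:plan}(c) and~\eqref{eq:value} give
\[
U_{t+1}\ge\hat r_t-\Phi_0(v_t)-(n_t-1)c(v_t)=U_t+\ell(\Delta_t).
\]
Summing over $t\le m$ proves the bound for $\ell$.

For $2\le t\le m$, the offer was also available one day earlier, at distance at most $\Delta_{t-1}+D_t+(n_t-1)v_t$. In the same way,
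\begin{equation}\label{eq:back}
U_{t-1}\ge U_t+\Phi_1(D_t)-\Phi_2(\Delta_{t-1}+D_t).
\end{equation}
Define $U_0:=r^*$ and $\Delta_0:=\Delta_m$. Then~\eqref{eq:back} also holds for $t=1$, by~\eqref{eq:value}. Summing gives
\[
U_m-r^*\le\sum_{t=1}^m\Phi_2(\Delta_{t-1}+D_t)-\sum_{t=1}^m\Phi_1(D_t).
\]
The first sum pairs $D_1,\dots,D_m$ with a permutation of $\Delta_1,\dots,\Delta_m$. By convexity,
\[
\Phi_2(a+D')+\Phi_2(a'+D)\le\Phi_2(a+D)+\Phi_2(a'+D')\qquad(a\le a',\ D\le D').
\]
Removing inversions one at a time therefore shows that the sum is largest when both lists are in the same order. Since $D_t$ is an increasing function of $\Delta_t$, the first sum is at most $\sum_t\Phi_2(\Delta_t+D_t)$. This proves the bound for $h$.
\end{proof}

\subsection{Discussion}

The value $U_t$ is the surplus that the agent expects, and it must stay between $0$ and $R$. If $\ell>0$, each day of work raises this surplus, so the budget limits the work. If $h<0$, work lowers the surplus in aggregate, so the option to quit limits the work. Sustained work has to avoid both limits.

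\section{Endless Pursuit and Present Bias}

\subsection{Condition for endless pursuit}

Fix the cost $c$ and the budget $R$.

\begin{definition}
The parameter $\beta$ is \emph{pursuit inducing} (PI) if $\limsup_{T\to\infty}X_T/T>0$.
\end{definition}

\begin{theorem}\label{thm:general}
The parameter $\beta$ is PI if and only if
\begin{equation}\label{eq:test}
\ell(b)\le0\le h(b)\quad\text{for some }b\in(0,\bar b].
\end{equation}
In that case, a goal with slope $b$ and the constant reward $R$ yield progress at least $(T-1)b$ for every $T$. Moreover, for every $c$ and $R$, the set of PI parameters contains a nonempty open interval.
\end{theorem}

\begin{proof}
If~\eqref{eq:test} holds, apply Lemma~\ref{lem:linear} with $\sigma=0$ and $r_s=R$.

Suppose that~\eqref{eq:test} fails. The relatively open sets $\{\ell>0\}$ and $\{h<0\}$ then cover $(0,\bar b]$, and they are disjoint by Lemma~\ref{lem:gap}. By connectedness, one of the functions $\ell$ and $-h$ is positive on all of $(0,\bar b]$. Call it $f$. Lemma~\ref{lem:account} gives $\sum_{t<\tau}f(\Delta_t)\le R$ in every run. For $0<\epsilon<\bar b$, at most $R/\min_{[\epsilon,\bar b]}f$ of these steps exceed $\epsilon$. All steps are bounded, so $\limsup X_T/T\le\epsilon$. Hence $\beta$ is not PI.

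For the last claim, fix $v>0$ with $vc'(v)+c(v)\le R$. For each $\beta$, let $b$ solve $c'(b)=\beta c'(v)$. Then $c(b)/\beta\le bc'(v)\le vc'(v)$, so $b\le\bar b$. As $\beta$ ranges over $(0,1)$, $b$ ranges over $(0,v)$. Thus $b=v-c(v)/c'(v)$ for some $\beta$, and there $\ell(b)<0<h(b)$ by Lemma~\ref{lem:gap}. These inequalities persist for nearby $\beta$, because $\Phi_n(d)$ is continuous in $(\beta,d)$.
\end{proof}

\subsection{Explicit thresholds for the power cost}

In the rest of the paper, $c(\Delta)=\Delta^\alpha$. Let
\[
\gamma:=\beta^{\frac1{\alpha-1}},\qquad\rho:=1-\frac1\alpha.
\]
Then $v(b)=b/\gamma$, and Lemma~\ref{lem:plan} recovers the formula $\Phi_n(d)=d^\alpha(n+\gamma)^{1-\alpha}$ of~\cite{amk} for $d\ge0$. Hence $\ell(\gamma v)=Lv^\alpha$ and $h(\gamma v)=Hv^\alpha$, where
\[
L:=1+\gamma-\frac1\beta,\qquad H:=\frac{(1+2\gamma)^\alpha}{(2+\gamma)^{\alpha-1}}-(1+\gamma).
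\]
Lemma~\ref{lem:gap} and convexity in $j$ give
\begin{gather}
L<\alpha(\gamma-\rho)<H,\label{eq:LH}\\
\Phi_j(1+j\gamma)\ge1+\gamma+(j-1)H\qquad(j\ge1).\label{eq:conv}
\end{gather}

\begin{theorem}\label{thm:window}
For the power cost, $H=0$ has a unique root $\beta_-\in(0,1)$, and $L=0$ has a unique root $\beta_+\in(0,1)$. They satisfy $\beta_-<(1-\frac1\alpha)^{\alpha-1}<\beta_+$. The parameter $\beta$ is PI if and only if $\beta_-\le\beta\le\beta_+$. In particular, if $\alpha=2$, then
\[
\beta_-=\frac{\sqrt{13}-1}6\approx0.434,\qquad\beta_+=\frac{\sqrt5-1}2\approx0.618.
\]
\end{theorem}

\begin{proof}
As $\beta$ runs over $(0,1)$, $L$ increases strictly from $-\infty$ to $1$, and
\[
1+\frac H{1+\gamma}=\frac{1+2\gamma}{1+\gamma}\Bigl(\frac{1+2\gamma}{2+\gamma}\Bigr)^{\alpha-1}
\]
increases strictly from $2^{1-\alpha}$ to $3/2$. This gives the two roots, and~\eqref{eq:LH} at $\gamma=\rho$ gives their order. Condition~\eqref{eq:test} reads $L\le0\le H$. For $\alpha=2$, these inequalities are $\beta^2+\beta\le1$ and $3\beta^2+\beta\ge1$.
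\end{proof}

The interval is closely related to the abandonment threshold $\beta_0$ of~\cite{amk}.
\begin{itemize}
\item The upper endpoint solves $\beta(1+\gamma)=1$. This is the equation for $\beta_0$ when $T=2$.
\item The limit of $\beta_0$ as $T\to\infty$ is $(1-\frac1\alpha)^{\alpha-1}$, which lies strictly inside the interval. Thus some agents who never abandon a long task with a fixed goal can be kept in pursuit of a moving one.
\item As $\alpha\to\infty$, we have $L\to2-1/\beta$ and $H\to3\beta^{1/3}-2$. The interval therefore tends to $[8/27,\,1/2]$, which surrounds the constant $1/e$ found in~\cite{amk}.
\end{itemize}

\section{Optimal Moving Goals}

We now determine $X_T$ for the power cost, and then consider a designer who knows only that $\beta$ is PI.

\subsection{Known $\beta$}

Let $\mu:=\max\{L,-H,0\}$ be the distance from $0$ to the interval $[L,H]$. It vanishes exactly when $\beta$ is PI.

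\begin{theorem}\label{thm:opt}
For the power cost and every $T\ge2$,
\[
\gamma(T-1)\Bigl(\frac R{1+\gamma+\mu(T-2)}\Bigr)^{\frac1\alpha}\le X_T\le\gamma(T-1)\Bigl(\frac R{\max\{1+\gamma,\ \mu(T-1)\}}\Bigr)^{\frac1\alpha}+(\beta R)^{\frac1\alpha}.
\]
The lower bound is achieved by a menu whose goal and reward are affine in the date. Consequently,
\[
X_T=\begin{cases}
\gamma\bigl(\frac R{1+\gamma}\bigr)^{1/\alpha}\,T+O(1)&\text{if }\beta_-\le\beta\le\beta_+,\\[4pt]
\gamma\bigl(\frac R\mu\bigr)^{1/\alpha}\,T^{1-1/\alpha}+O(1)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
Take any run and put $v_t=\Delta_t/\gamma$. Lemma~\ref{lem:account} gives
\[
(1+\gamma)v_t^\alpha\le R\quad(t<\tau),\qquad\mu\sum_{t<\tau}v_t^\alpha\le R,\qquad\Delta_\tau\le(\beta R)^{1/\alpha}.
\]
The upper bound follows from H\"older's inequality, $\sum_{t<\tau}v_t\le(T-1)^\rho(\sum_{t<\tau}v_t^\alpha)^{1/\alpha}$.

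For the lower bound, let $v^\alpha=R/(1+\gamma+\mu(T-2))$ and $b=\gamma v$. Let $\sigma$ be the point of $[Lv^\alpha,Hv^\alpha]$ nearest to $0$. Then
\[
(T-2)|\sigma|=(T-2)\mu v^\alpha=R-\Phi_1(b+v).
\]
Hence a progression $r_2,\dots,r_T$ with difference $\sigma$ fits in $[\Phi_1(b+v),R]$, and Lemma~\ref{lem:linear} applies.
\end{proof}

Tie-breaking is inessential here. Since $L<H$, we may decrease $v$ slightly, take $\sigma$ strictly between $Lv^\alpha$ and $Hv^\alpha$, and keep all rewards above $\Phi_1(b+v)$. Every choice before day $T$ is then strict, and the loss is arbitrarily small.

\subsection{Unknown PI $\beta$}

Write $\gamma_\pm:=\beta_\pm^{1/(\alpha-1)}$.

\begin{theorem}\label{thm:robust}
For the power cost, let $b:=\gamma_-(R/(1+\gamma_-))^{1/\alpha}$. Consider the offers $(s,\theta_s,R)$ with
\[
\theta_s=b\Bigl(s+\frac1{\alpha-1}\Bigr),\qquad1\le s\le T.
\]
For every $\beta\in[\beta_-,\beta_+]$, every run lasts until day $T$ and satisfies
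\[
x_t=bt+b\Bigl(\frac1\rho-\frac1\gamma\Bigr)\bigl(1-(1+\gamma)^{-t}\bigr)\qquad(t<T).
\]
No menu guarantees more than $bT+O(1)$ for all $\beta$ in this interval.
\end{theorem}

\begin{proof}
Let $g_t:=(\theta_t-x_{t-1})/b$ and $I:=(1/\gamma_+,1/\gamma_-)$. We have $g_1=1/\rho\in I$. Suppose that $t<T$ and $g=g_t\in I$. The offer due on day $t+j$ has perceived cost $b^\alpha\Phi_j(g+j)$, which is convex in $j$. Its unique minimizer is $j=1$ provided that
\[
\Bigl(1+\frac1g\Bigr)^\alpha<\Bigl(1+\frac1\gamma\Bigr)^{\alpha-1}
\quad\text{and}\quad
\Bigl(1+\frac1{g+1}\Bigr)^\alpha>\Bigl(1+\frac1{1+\gamma}\Bigr)^{\alpha-1}.
\]
The first relation becomes an equality at $(g,\gamma)=(1/\gamma_+,\gamma_+)$, and the second at $(1/\gamma_-,\gamma_-)$. By monotonicity, both hold for $g\in I$ and $\gamma\in[\gamma_-,\gamma_+]$. The agent does not give up, because
\[
b^\alpha\Phi_1(g+1)<b^\alpha(1+1/\gamma_-)^\alpha(1+\gamma_-)^{1-\alpha}=R.
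\]
It follows that $g_{t+1}=(g_t+1)/(1+\gamma)$. This is a convex combination of $g_t$ and $1/\gamma$ with positive weights, so it lies in $I$. Solving the recursion gives the formula for $x_t$. The last claim follows from Theorem~\ref{thm:opt} at $\beta=\beta_-$.
\end{proof}

\subsection{Discussion}

In the sequential schedules of~\cite{amk}, a stage of length $T_i$ with reward $R_i$ is started only if its goal is at most $R_i^{1/\alpha}T_i^\rho$. By H\"older's inequality, total progress is at most $R^{1/\alpha}T^\rho$. Theorem~\ref{thm:opt} compares with this as follows.
\begin{itemize}
\item For $\beta>\beta_+$, our menu has a rising reward. Asymptotically it exceeds this bound by the factor $(\gamma^\alpha/L)^{1/\alpha}$, which is greater than $1$ because $L<1-\alpha(1-\gamma)<\gamma^\alpha$.
\item For PI $\beta$, the reward is constant, and the gain is a factor of order $T^{1/\alpha}$.
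\item For $\beta<\beta_-$, the reward falls. The factor $(\gamma^\alpha/\mu)^{1/\alpha}$ diverges as $\beta$ approaches $\beta_-$. For small $\beta$, however, we have $\mu>\gamma$. The daily payments of~\cite{amk}, which yield $(\beta R)^{1/\alpha}T^\rho$, then beat every menu for large $T$.
\end{itemize}
Outside the interval, the agent's total effort cost is at most $(\beta+\gamma^\alpha/\mu)R$ for every menu and every $T$. Inside the interval, it can grow linearly in $T$.

\section{Optimal Moving Goals with Full Payment}

A designer may wish to avoid advertising more than it eventually pays.

\begin{definition}
A run is \emph{fully paid} if the redeemed offer carries the largest reward on the menu. Let $Y_T$ be the supremum of $x_\tau$ over all fully paid runs.
\end{definition}

For a single offer, this is the ban on exploitative rewards in~\cite{amk}. For a larger menu, it still permits offers that the agent pursues for a while and then drops.

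\subsection{The case $\beta\ge\beta_-$}

\begin{theorem}\label{thm:paid}
For the power cost, $Y_T=X_T-O(1)$ if $\beta>\beta_-$, and $Y_T=\Theta(T)$ if $\beta=\beta_-$.
\end{theorem}

\begin{proof}
Since $Y_T\le X_T$, only lower bounds are needed.

\paragraph{Case (a): $\beta>\beta_+$.}
The menu in the proof of Theorem~\ref{thm:opt} has $\sigma=\ell(b)>0$ and $r_T=R$. On day $T$, its last offer has value $R-\Phi_0(v)\ge\ell(b)>0$. The agent redeems it, so the run is fully paid.

\paragraph{Case (b): $\beta_-\le\beta\le\beta_+$.}
Here $H\ge0$ and $1+\gamma\le1/\beta$. We slow the goal down near the end. For $1\le t<T$, put
\[
w_t:=\max\Bigl\{1+\gamma,\ \frac1\beta-(T-1-t)H\Bigr\},\qquad v_t:=\Bigl(\frac R{w_t}\Bigr)^{\frac1\alpha},\qquad z_t:=\gamma\sum_{i=1}^tv_i,
\]
with $z_0=0$. Use the offers $(t+1,z_t+v_t,R)$ for $1\le t<T$.

Suppose that $t<T$ and $x_{t-1}=z_{t-1}$. The offer due tomorrow has perceived cost $(1+\gamma)v_t^\alpha\le R$. The offer due today, if there is one, costs $v_{t-1}^\alpha/\beta\ge(1+\gamma)v_t^\alpha$. For $j\ge2$, the offer due on day $t+j$ is at distance at least $(1+j\gamma)v_{t+j-1}$. By~\eqref{eq:conv}, it costs at least
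\[
R\,\frac{1+\gamma+(j-1)H}{w_{t+j-1}}\ge R\,\frac{1+\gamma+(j-1)H}{w_t+(j-1)H}\ge R\,\frac{1+\gamma}{w_t}=(1+\gamma)v_t^\alpha.
\]
Thus the agent may choose tomorrow's offer, which gives $x_t=z_t$. On day $T$, finishing costs $v_{T-1}^\alpha/\beta=R$, so we obtain a fully paid run.

If $\beta>\beta_-$, then $H>0$, and $w_t=1+\gamma$ for all but $O(1)$ values of $t$. The progress is then $X_T-O(1)$ by Theorem~\ref{thm:opt}. If $\beta=\beta_-$, the progress is at least $\gamma(\beta R)^{1/\alpha}(T-1)$.
\end{proof}

\subsection{The case $\beta<\beta_-$}

In this case the menu of Theorem~\ref{thm:opt} has a falling reward, and full payment changes the order of growth. By~\eqref{eq:LH}, the constant $\mu=-H$ satisfies
\begin{equation}\label{eq:mu}
0<\mu<\alpha(\rho-\gamma)<-L.
\end{equation}

\begin{theorem}\label{thm:eta}
For the power cost and $\beta<\beta_-$, we have $Y_T=\Theta(T^\eta)$, where $\eta$ is the unique positive solution of
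\begin{equation}\label{eq:eta}
\mu\,(\eta/\gamma)^\alpha=\alpha(\rho-\eta).
\end{equation}
It satisfies $\gamma<\eta<\rho$. In particular, if $\alpha=2$, then
\[
\eta=\frac\beta{\beta+(1-\beta)\sqrt{(1+\beta)/(2+\beta)}}.
\]
\end{theorem}

The left side of~\eqref{eq:eta} increases in $\eta$ and the right side decreases. Together with~\eqref{eq:mu}, this gives uniqueness and $\gamma<\eta<\rho$. For $\alpha=2$, the equation is quadratic, with $\mu=(1-\beta-3\beta^2)/(2+\beta)$. In the two proofs below, we write
\[
\nu:=\mu/\gamma^\alpha,\qquad\lambda:=\nu\eta^\alpha=\alpha-1-\alpha\eta>0.
\]

\begin{proof}[Proof of the upper bound]
Take a fully paid run, and number its days backward. For $0\le j\le N:=\tau-1$, let
\[
\delta_j:=\Delta_{\tau-j},\qquad y_j:=\sum_{i=0}^j\delta_i,\qquad W_j:=\nu\sum_{i=j}^N\delta_i^\alpha,
\]
and let $W_{N+1}:=0$. On day $\tau-j$, the offer that is finally redeemed is at distance at most $y_j$. Its reward is $r^*$, so $U_{\tau-j}\ge r^*-\Phi_j(y_j)$. Since $h(\Delta)=-\nu\Delta^\alpha$, Lemma~\ref{lem:account} gives
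\begin{equation}\label{eq:tail}
W_j\le\min\{R,\ j^{1-\alpha}y_j^\alpha\}\qquad(1\le j\le N).
\end{equation}

We bound the growth of
\[
E_j:=j^{\alpha-1}W_{j+1}+\nu\eta^{\alpha-1}y_j^\alpha.
\]
All constants in this proof depend only on $\alpha$ and $\beta$. For $2\le j\le N$,
\[
E_j-E_{j-1}=\bigl(j^{\alpha-1}-(j-1)^{\alpha-1}\bigr)W_j-\nu j^{\alpha-1}\delta_j^\alpha+\nu\eta^{\alpha-1}(y_j^\alpha-y_{j-1}^\alpha).
\]
Convexity and Young's inequality give
\[
\eta^{\alpha-1}(y_j^\alpha-y_{j-1}^\alpha)\le\alpha(\eta y_j)^{\alpha-1}\delta_j\le\frac{(j\delta_j)^\alpha+(\alpha-1)(\eta y_j)^\alpha}j.
\]
Put $P:=(j-1)^{\alpha-1}W_j$, so that $P\le y_j^\alpha$ by~\eqref{eq:tail}. Using $\alpha-1=\alpha\eta+\lambda$, we obtain
\begin{align*}
j(E_j-E_{j-1})&\le(\alpha-1)P+(\alpha-1)\lambda y_j^\alpha+O(1/j)P\\
&\le\alpha\eta P+\alpha\lambda y_j^\alpha+O(1/j)P\\
&=\alpha\eta\bigl(P+\nu\eta^{\alpha-1}y_j^\alpha\bigr)+O(1/j)P.
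\end{align*}
Next, $\nu\delta_j^\alpha\le W_j$ and~\eqref{eq:tail} imply $\delta_j\le\nu^{-1/\alpha}j^{-\rho}y_j$. Hence $y_j^\alpha\le(1+O(j^{-\rho}))y_{j-1}^\alpha$ once $j$ exceeds some constant $j_1$. Since $E_{j-1}=P+\nu\eta^{\alpha-1}y_{j-1}^\alpha$, it follows that
\[
E_j\le\Bigl(1+\frac{\alpha\eta}j+O(j^{-1-\rho})\Bigr)E_{j-1}\qquad(j_1<j\le N).
\]
Every step is at most $R^{1/\alpha}$, so~\eqref{eq:tail} gives $E_j=O(R)$ for $j\le j_1$. The error terms $j^{-1-\rho}$ are summable. Therefore $E_N=O(RT^{\alpha\eta})$, and $x_\tau=y_N=O(R^{1/\alpha}T^\eta)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Multiplying all goals by $a$ and all rewards by $a^\alpha$ rescales every run by $a$. It is therefore enough to treat one budget $R$ that is independent of $T$. We use short-term offers to lead the agent to within a bounded distance of a final offer.

Call day $T-j$ \emph{stage $j$}. For constants $B>0$ and $K\in\mathbb Z_{>0}$ to be chosen, define for $j>K$
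\[
y_j:=j^\eta+B,\qquad v_j:=\frac{j^\eta-(j-1)^\eta}\gamma,\qquad V_j:=(j-K)^{-\lambda}.
\]
At stage $j$, the agent is meant to be at distance $y_j$ from the final goal and to choose an offer of value $R-V_j$.

\paragraph{Step 1: choice of $K$.}
We claim that there are $K$ and $j_0>K$ such that, for all $i\ge j_0$ and $m\ge1$,
\begin{align}
V_i&\ge(1+\gamma)v_i^\alpha,\label{eq:c1}\\
V_i-V_{i+1}&\le-Lv_{i+1}^\alpha,\label{eq:c2}\\
V_i-V_{i+m}&\ge(1+\gamma)v_i^\alpha-\Phi_{m+1}\bigl(y_{i+m}-y_i+(1+\gamma)v_i\bigr).\label{eq:c3}
\end{align}
None of these conditions involves $B$.

We have $\mu v_i^\alpha=\lambda i^{-\lambda-1}(1+O(1/i))$. Thus, for fixed $K$ and $m$, $V_i-V_{i+m}\sim m\mu v_i^\alpha$ as $i\to\infty$. For any $K$, condition~\eqref{eq:c1} holds for large $i$, and so does~\eqref{eq:c2} because $\mu<-L$. Fix an integer $M>(1+\gamma)/\mu$. For large $i$, we have $V_i-V_{i+M}\ge(1+\gamma)v_i^\alpha$, which gives~\eqref{eq:c3} for all $m\ge M$.

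For $m<M$, we have $y_{i+m}-y_i=m\gamma v_i(1+O(1/i))$. By~\eqref{eq:conv}, the right side of~\eqref{eq:c3} is at most
\[
v_i^\alpha\bigl(m\mu+O(1/i)\bigr)\le m\lambda i^{-\lambda-1}(1+C/i),
\]
where $C>0$ does not depend on $K$. Choose $K\ge M+C$. For $i>K$, the mean value theorem gives
\[
V_i-V_{i+m}\ge m\lambda(i+M-K)^{-\lambda-1}\ge m\lambda i^{-\lambda-1}\Bigl(1+\frac{K-M}i\Bigr).
\]
This proves the claim for a sufficiently large $j_0$.

\paragraph{Step 2: choice of $B$ and $R$.}
Since $\Phi_{j_0}(j_0^\eta)<j_0^{-\lambda}<V_{j_0}$, we can fix $B>0$ so small that $\Phi_{j_0}(y_{j_0})<V_{j_0}$. Because $\eta<1$,
\[
\Phi_j(y_j)/V_j=1+\alpha Bj^{-\eta}+o(j^{-\eta})\qquad(j\to\infty).
\]
Hence there is a largest $j^*\ge j_0$ with $\Phi_{j^*}(y_{j^*})<V_{j^*}$. Fix $R>\max\{V_{j_0},\Phi_0(y_{j^*})\}$. These choices are independent of $T$.

\paragraph{Step 3: the menu.}
For $T>j^*+1$, take the final offer $F:=(T,y_{T-1},R)$ and the offers
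\[
A_j:=\bigl(T-j+1,\ \ y_{T-1}-y_j+(1+\gamma)v_j,\ \ R-V_j+(1+\gamma)v_j^\alpha\bigr),\qquad j^*<j<T.
\]
Their rewards lie in $[0,R]$ by~\eqref{eq:c1} and the choice of $R$.

Suppose that the agent begins stage $j>j^*$ at distance $y_j$ from the final goal, as it does for $j=T-1$. Then $A_j$ is due tomorrow and has value $R-V_j>0$. No other available offer is better:
\begin{itemize}
\item The offer $F$ has value $R-\Phi_j(y_j)\le R-V_j$, by the definition of $j^*$.
\item The offer $A_{j+1}$, if present, is due today at distance $v_{j+1}$. Its value is $R-V_{j+1}+Lv_{j+1}^\alpha\le R-V_j$, by~\eqref{eq:c2}.
\item Each $A_i$ with $i<j$ is due in $j-i+1$ days at distance $y_j-y_i+(1+\gamma)v_i$. Its value is at most $R-V_j$, by~\eqref{eq:c3} with $m=j-i$.
\end{itemize}
Choosing $A_j$ produces the step $\gamma v_j=y_j-y_{j-1}$, which continues the induction.

At stage $j^*$, the value of $F$ exceeds $R-V_{j^*}$. By~\eqref{eq:c2}, it therefore exceeds the value of $A_{j^*+1}$, and the agent chooses $F$. Afterward only $F$ and the null offer remain, and the perceived cost of $F$ is at most $\Phi_0(y_{j^*})<R$. The agent redeems $F$, with progress $y_{T-1}\ge(T-1)^\eta$.
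\end{proof}

\subsection{Discussion}

Table~\ref{tab:orders} collects the orders of growth. For $\beta<\beta_-$, the best fixed goal that the agent reaches is $(\beta R)^{1/\alpha}\Gamma(T+\gamma)/(\Gamma(T)\Gamma(1+\gamma))$, which has order $T^\gamma$~\cite{amk}. Offers that are never redeemed, and that never promise more than the final payment, raise the exponent from $\gamma$ to $\eta$. For PI $\beta$, full payment gives the agent little protection: it receives the entire advertised reward but can incur a cost proportional to $T$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
&$\beta<\beta_-$&$\beta_-\le\beta\le\beta_+$&$\beta>\beta_+$\\
\midrule
Fixed goal, fully paid~\cite{amk}&$T^\gamma$&$T^{\min\{\gamma,\rho\}}$&$T^\rho$\\
Sequential reward schedule~\cite{amk}&$T^\rho$&$T^\rho$&$T^\rho$\\
Menu, fully paid ($Y_T$)&$T^\eta$&$T$&$T^\rho$\\
Menu ($X_T$)&$T^\rho$&$T$&$T^\rho$\\
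\bottomrule
\end{tabular}
\caption{Order of the optimal progress for the power cost and a fixed budget.}
\label{tab:orders}
\end{table}

\section{Conclusion and Future Directions}

We studied announced moving goals for a naive present-biased agent who can redeem one bounded reward. Two inequalities, obtained by evaluating each chosen offer one day later and one day earlier, limit what any menu can achieve. For the power cost, they lead to a two-sided threshold, to the optimal progress up to an additive constant, and to the optimal exponent under full payment.

Three questions remain open.
\begin{itemize}
\item \emph{General costs.} Theorem~\ref{thm:general} decides whether growth is linear, but it does not give the optimal rate. The best menu might alternate between different paces of work.
\item \emph{Constant rewards.} Outside $[\beta_-,\beta_+]$, our menus vary the reward as well as the goal. We have not determined the optimum there when only the goal may move.
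\item \emph{Other agents.} Our agent never learns from its failed plans and has no long-run discounting. It would be useful to know how partial sophistication or $\beta$--$\delta$ discounting moves the two endpoints.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{six} Y.~Akagi, H.~Kim, D.~Fushihara, R.~Nakahama, H.~Miyazaki, and T.~Kurashima. A tractable continuous-time model for designing interventions for time-inconsistent agents. arXiv:2607.02835, 2026.
\bibitem{akk} Y.~Akagi, H.~Kim, and T.~Kurashima. A continuous-time tractable model for present-biased agents. In \emph{AAAI}, 2025.
\bibitem{delta} Y.~Akagi and T.~Kurashima. Delta matters: An analytically tractable model for $\beta$--$\delta$ discounting agents. In \emph{AAAI}, 2026.
\bibitem{amk} Y.~Akagi, N.~Marumo, and T.~Kurashima. Analytically tractable models for decision making under present bias. In \emph{AAAI}, 2024. arXiv:2302.08132.
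\bibitem{akerlof} G.~A. Akerlof. Procrastination and obedience. \emph{American Economic Review}, 81(2), 1991.
\bibitem{es} K.~Eliaz and R.~Spiegler. Contracting with diversely naive agents. \emph{Review of Economic Studies}, 73(3), 2006.
\bibitem{efs} F.~Englmaier, M.~Fahn, and M.~A. Schwarz. Long-term employment relations when agents are present biased. CESifo Working Paper 6159, 2016.
\bibitem{gz} D.~Gottlieb and X.~Zhang. Long-term contracting with time-inconsistent agents. \emph{Econometrica}, 89(2), 2021.
\bibitem{gravin} N.~Gravin, N.~Immorlica, B.~Lucier, and E.~Pountourakis. Procrastination with variable present bias. In \emph{EC}, 2016.
\bibitem{ko} J.~Kleinberg and S.~Oren. Time-inconsistent planning: A computational problem in behavioral economics. In \emph{EC}, 2014.
\bibitem{laibson} D.~Laibson. Golden eggs and hyperbolic discounting. \emph{Quarterly Journal of Economics}, 112(2), 1997.
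\bibitem{lorentz} G.~G. Lorentz. An inequality for rearrangements. \emph{American Mathematical Monthly}, 60(3), 1953.
\bibitem{or99} T.~O'Donoghue and M.~Rabin. Incentives for procrastinators. \emph{Quarterly Journal of Economics}, 114(3), 1999.
\bibitem{or08} T.~O'Donoghue and M.~Rabin. Procrastination on long-term projects. \emph{Journal of Economic Behavior \& Organization}, 66(2), 2008.
\bibitem{rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16(2), 1987.
\end{thebibliography}

\end{document}
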